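# On When the Evidence Approximation Works

Claude

*Autonomous unpublished manuscript*

## Abstract

The evidence approximation replaces an integral over hyperparameters by their most probable value. Wolpert (1993) gave sufficient conditions for the result to be close to the exact posterior, and left open the problem of finding conditions that are also necessary. This paper solves that problem for hyperparameters that enter exponentially, as weight decay and noise level do. The resulting inequalities hold at every weight vector, for any network, data set and hyperprior, with constants independent of all dimensions. They show that the approximation can succeed through a cancellation which the earlier conditions miss, and they determine the form of that cancellation. For weight decay on large groups of weights, the condition reduces to a single relation between the height and the curvature of the evidence peak. Finally, for bias-free ReLU networks with many more weights than data, the exact and approximate posteriors are shown to be nearly disjoint, however sharp that peak is.

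## 1 THE APPROXIMATION AND ITS ERROR

Consider a network with $N$ weights $w$, trained on a set $L$ of $m$ examples. A standard Bayesian model uses a prior proportional to $e^{-\alpha|w|^2}$ and a likelihood proportional to $e^{-\beta\chi^2(w,L)}$, where $\chi^2$ is the squared training error. The exact posterior averages over the hyperparameters $\gamma=(\alpha,\beta)$. The evidence approximation (Gull 1989, MacKay 1992) fixes them at their most probable value $\gamma'$.

We allow any number $d$ of hyperparameters, and any proper joint posterior of the form

$$P(w,\gamma\mid L)=g(\gamma)\,a(w)\,e^{-\gamma\cdot T(w)},\qquad \gamma\in\mathbf R^d. \tag{1}$$

Here $g$ is the hyperprior divided by the normalizing constants of the prior and the likelihood. In the model above, $T=(|w|^2,\chi^2)$ and $g\propto P(\alpha,\beta)\alpha^{N/2}\beta^{m/2}$. The measurable functions $a>0$ and $T$ are arbitrary, and $dw$ may be any $\sigma$-finite measure. Write

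$$Z(\gamma)=\int dw\,a\,e^{-\gamma\cdot T},\qquad \nu(\gamma)=P(\gamma\mid L)=g(\gamma)Z(\gamma),\qquad p_\gamma(w)=P(w\mid\gamma,L).$$

For a flat hyperprior, $\nu$ is the normalized evidence. The exact posterior is $p=\int d\gamma\,\nu\,p_\gamma$, and its approximation is $q=p_{\gamma'}$. The one standing assumption is that $0<\nu<\infty$ in a neighborhood of $\gamma'$. Expectations $E$ are under $q$.

Wolpert (1993) says that evidence works if, for some constant $\varphi>0$, the error

$$\Delta(w)=|p(w)-\varphi q(w)|$$

is uniformly small. His theorem 2 concerns a window $I$ around $\gamma'$ and three conditions:

(i) $\nu(\gamma)<\lambda\nu(\gamma')$ outside $I$;

(ii) $|p_\gamma(w)-q(w)|<\tau$ for all $\gamma\in I$ and all $w$;

(iii) $|p(w)-k\int_I d\gamma\,\nu\,p_\gamma(w)|\le\zeta$ for some constant $k$ and all $w$.

It concludes that $\Delta(w)\le\zeta+k\tau$, with $\varphi=k\int_I d\gamma\,\nu$. He poses the problem of a full characterization. We will treat both his error $\Delta(w)$ and the total variation error

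$$\epsilon=\tfrac12\int dw\,|p-q|=E(1-p/q)_+=E(p/q-1)_+ ,$$

which is the largest error in any posterior probability.

Wolpert and Strauss (1996) continued this analysis with further bounds on the error. MacKay (1999) argued that the approximation often gives accurate predictions. In statistics, where the method is called empirical Bayes, Scott and Berger (2010) compared the two posteriors in normal-means and variable-selection models. Petrone et al. (2014) studied when they merge in parametric models as the data grow, Rizzelli et al. (2024) obtained higher-order refinements, and Rousseau and Szabó (2017) compared nonparametric contraction rates. These statistical results concern particular models, or large samples under regularity assumptions on the likelihood. I know of no earlier necessary and sufficient condition that covers an arbitrary network and a fixed, arbitrary data set.

Section 2 computes the ratio of the two posteriors and shows that (i) through (iii) are not necessary. Section 3 proves the characterization (theorem 1), and then determines when cancellation can be ruled out (theorem 2). Section 4 gives the height and curvature test (theorem 3) and the result on ReLU networks (theorem 4). The appendix checks the hypothesis of theorem 3 for weight decay, and addresses Wolpert's suggestion that matching of peaks is necessary.

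## 2 THE EXACT RATIO

By equation 1, $p_\gamma=F_\gamma(T)\,q$ and $p=h(T)\,q$, where

$$F_\gamma(t)=\frac{Z(\gamma')}{Z(\gamma)}e^{-(\gamma-\gamma')\cdot t},\qquad h(t)=\int d\gamma\,\nu F_\gamma(t)=Z(\gamma')\int d\gamma\,g(\gamma)e^{-(\gamma-\gamma')\cdot t}. \tag{2}$$

The function $h:\mathbf R^d\to(0,\infty]$ is log-convex, and hence convex. Convexity of this ratio is classical, and underlies the two-crossings theorem of Shaked (1980).

Fatou's lemma shows that $h$ is lower semicontinuous. It also shows that $h(t)\to\infty$ as $|t|\to\infty$: along any sequence whose directions converge, the last integrand in (2) diverges on a half-ball around $\gamma'$. Since $Eh(T)=1$, the function $h$ is finite somewhere, so it attains a finite minimum. We will also use the identity

$$F_\gamma(t)^{1-\xi}F_\gamma(t')^{\xi}=F_\gamma\big((1-\xi)t+\xi t'\big). \tag{3}$$

One instance of (1), to be called the *location model*, supplies our examples. Take $g=e^{-|\gamma|^2/2}$, $T=-X$ and $\gamma'=0$. This arises when $\gamma$ is the mean of a unit gaussian prior on $w=X$ and the hyperprior is flat. By choosing $a\,dw$ we can give $X$ any distribution under $q$ for which $1/r=Ee^{|X|^2/2}$ is finite. Then

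$$\nu(\gamma)\propto e^{-|\gamma|^2/2}\,Ee^{\gamma\cdot X},\qquad p/q=r\,e^{|X|^2/2}. \tag{4}$$

If $X$ is rotation invariant and $|X|^2\le d$, then $0$ is the unique maximum of $\nu$. To see this, let $G$ be a standard gaussian vector. We have $E|X|^{2j}\le d^j\le E|G|^{2j}$, with strict inequality for $j\ge2$. Comparing power series gives $Ee^{\gamma\cdot X}<e^{|\gamma|^2/2}$ for $\gamma\ne0$.

Now let $X$ be uniform on the unit sphere. By (4), $p=q$ exactly. For $d=1$ we have

$$\nu\propto e^{-\gamma^2/2}\cosh\gamma,\qquad p_\gamma(\pm1)=\tfrac12(1\pm\tanh\gamma).$$

Condition (i) with $\lambda\le0.9$ forces the window to contain $\gamma=1$, and then (ii) forces $\tau>0.38$. So the approximation can be exact while the conditions fail. Changing $\gamma$ moves a great deal of probability between the two points, but the movements cancel on average.

## 3 NECESSARY AND SUFFICIENT CONDITIONS FOR EVIDENCE TO WORK

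Every case in which evidence works has the structure just seen. Given a *center* $c\in\mathbf R^d$, define the *phase* of $w$ to be the direction

$$\theta(w)=\frac{T(w)-c}{|T(w)-c|},$$

using a fixed unit vector when $T(w)=c$. With one hyperparameter there are only two phases, separated by a threshold on $T$.

A *profile* is a measurable function $s(\gamma,\theta)\ge0$ such that $\int d\gamma\,\nu(\gamma)s(\gamma,\theta)=\varphi$ for every $\theta$. It describes a reweighting of the phases that averages out. The part of the dependence on $\gamma$ that it leaves unexplained is the *residual*

$$R(w)=\int d\gamma\,\nu(\gamma)\,\big|p_\gamma(w)-s(\gamma,\theta(w))\,q(w)\big|.$$

**Theorem 1:** *Fix $\varphi>0$. For every center and profile, $\Delta(w)\le R(w)$ for all $w$. Conversely, there are a center and a profile such that, for all $w$,*

$$R(w)^2\le\Delta(w)^2+4\Delta(w)\min\{p(w),\varphi q(w)\}. \tag{5}$$

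*Consequently, with $\Delta=\sup_w\Delta(w)$ and infima taken over centers and profiles,*

$$\Delta\le\inf\,\sup_w R(w)\le\Delta+2\sqrt{\Delta\,\sup_w\varphi q(w)}, \tag{6}$$

*and for $\varphi=1$,*

$$\epsilon\le\inf\,\tfrac12\int dw\,R(w)\le\sqrt{\epsilon(2-\epsilon)}. \tag{7}$$

Proof: We have $p-\varphi q=\int d\gamma\,\nu\,(p_\gamma-sq)$, which gives the first claim.

For the converse, let $c$ minimize $h$. By convexity, $h$ is nondecreasing along each ray leaving $c$. Choose a point $b(\theta)$ on the ray with direction $\theta$ as follows. If $h(c)\ge\varphi$, put $b(\theta)=c$. Otherwise take the farthest point of the ray that lies in the compact convex set $\{h\le\varphi\}$. Its distance from $c$ is upper semicontinuous in $\theta$, so $b$ is measurable. By (2),

$$s(\gamma,\theta)=\varphi\,F_\gamma(b(\theta))\,/\,h(b(\theta))$$

is a profile.

Fix $w$, and write $t=T(w)$, $b=b(\theta(w))$ and $z=(t+b)/2$. If $h(t)=\infty$ then (5) is trivial, so assume it is finite. By (3),

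$$A\equiv\int d\gamma\,\nu\sqrt{F_\gamma(t)\,s}=\sqrt{\varphi/h(b)}\;h(z).$$

We claim that $A\ge\min\{h(t),\varphi\}$. There are three cases.

- If $h(c)\ge\varphi$, then $b=c$ and $h(z)\ge h(c)$. Hence $A\ge\sqrt{\varphi h(c)}\ge\varphi$.
- If $h(c)<\varphi$ and $t$ lies on the segment $[c,b]$, then $h(b)\le\varphi$ and $h(z)\ge h(t)$. Hence $A\ge h(t)$.
- If $h(c)<\varphi$ and $t$ lies beyond $b$, then so does $z$. Hence $h(b)\le\varphi<h(z)$, and $A>\varphi$.

Now factor $|F-s|=|\sqrt F-\sqrt s|\,(\sqrt F+\sqrt s)$ and apply the Cauchy-Schwarz inequality:

$$\begin{aligned}\Big(\int d\gamma\,\nu\,|F_\gamma(t)-s|\Big)^2&\le(h(t)+\varphi-2A)(h(t)+\varphi+2A)\\&\le(h(t)+\varphi)^2-4\min\{h(t),\varphi\}^2\\&=|h(t)-\varphi|^2+4\,|h(t)-\varphi|\min\{h(t),\varphi\}.\end{aligned}$$

Multiplying by $q(w)^2$ gives (5), and (6) follows. For $\varphi=1$ we have $\int dw\,\Delta(w)=2\epsilon$ and $\int dw\min\{p,q\}=1-\epsilon$. Cauchy-Schwarz in $w$ then gives $(\int dw\,R)^2\le2\epsilon\,[2\epsilon+4(1-\epsilon)]$, which proves (7). QED.

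By (6), evidence works in Wolpert's sense if and only if some residual is uniformly small, both being measured against the height of $\varphi q$. For one hyperparameter the condition says two things. As $\gamma$ ranges over its posterior, the shape of $p_\gamma$ on each side of one threshold must stay nearly fixed. The probability carried across the threshold must also average to nearly zero.

Wolpert's bound with $k=1$ is the case in which $s$ is the indicator of $\gamma\in I$, since (ii) and (iii) then give $R\le\tau+\zeta$. For any other $k$, his hypotheses make $\Delta$ small and so imply our condition through (6).

The set of phases cannot be reduced. In the sphere example of section 2, $R=0$ requires $s=F_\gamma(T)$, and this function of $\gamma$ is different at every point of the sphere.

The square root in (7) cannot be improved either. In the location model with $d=1$, let $X$ be centered gaussian with small variance $\sigma^2$. Then $\epsilon\le1-r\le\sigma^2$. Whatever the center, one phase contains a half-line $X>0$ or $X<0$. For $1\le\gamma\le2$ we have $F_\gamma=1+\gamma X+O(\sigma^2)$ in $L^1(q)$. On that half-line, this is at distance at least a constant times $\sigma$ from every constant. Hence $\int dw\,R$ is at least a constant times $\sqrt\epsilon$.

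In the sphere example the distribution of $T$ is hollow. The next result shows that, for fixed $d$, cancellation requires something of the kind. Say that a Lebesgue density $\psi$ on $\mathbf R^d$ has *valleys of depth at most $K$* if

$$\min\{\psi(x),\psi(y)\}\le K\psi(z)\quad\text{whenever $z$ lies between $x$ and $y$.}$$

Every log-concave density has $K=1$, as does every unimodal density on the line. Define

$$\Omega(\gamma)=\int dw\sqrt{p_\gamma q}=\frac{Z((\gamma+\gamma')/2)}{\sqrt{Z(\gamma)Z(\gamma')}},\qquad S=\int d\gamma\,\nu\,(1-\Omega^2).$$

Le Cam's inequalities (Tsybakov 2009, chapter 2) place the total variation distance from $p_\gamma$ to $q$ between $1-\Omega$ and $\sqrt{1-\Omega^2}$. So smallness of $S$ is an averaged form of condition (ii).

**Theorem 2:** *Always $\epsilon^2\le S$. If the distribution of $T$ under $q$ has a density with valleys of depth at most $K$, then also*

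$$S\le(1+4K)\,d\,\epsilon.$$

Proof: By convexity of total variation and Jensen's inequality, $\epsilon\le\int d\gamma\,\nu\sqrt{1-\Omega^2}\le\sqrt S$.

For the other bound, put $\xi=1/(d+1)\le1/2$. We use the refined Young inequality of Kittaneh and Manasrah (2010): for $u,v\ge0$,

$$\xi(\sqrt u-\sqrt v)^2\le(1-\xi)u+\xi v-u^{1-\xi}v^\xi .$$

It follows by applying the weighted arithmetic-geometric mean inequality to $(1-2\xi)u+2\xi\sqrt{uv}$.

Draw $T_1,T_2$ independently from the density $\psi$ of $T$. Let $T_-$ be the one with smaller $\psi$, taking $T_1$ in a tie, and let $T_+$ be the other. Put $Y=(1-\xi)T_-+\xi T_+$. Apply the inequality with $u=F_\gamma(T_-)$ and $v=F_\gamma(T_+)$, use (3), and integrate against $\nu$:

$$\begin{aligned}\xi\int d\gamma\,\nu\Big(\sqrt{F_\gamma(T_1)}-\sqrt{F_\gamma(T_2)}\Big)^2&\le(1-\xi)h(T_-)+\xi h(T_+)-h(Y)\\&\le(1-\xi)\sum_{i=1}^2(h(T_i)-1)_++(1-h(Y))_+ .\end{aligned}$$

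The left side has mean $2\xi S$, and each term of the sum has mean $\epsilon$. For the last term write $z=(1-\xi)x+\xi y$. When $\psi(x)\le\psi(y)$ we have $\psi(x)\le K\psi(z)$. Therefore

$$E(1-h(Y))_+\le2K\iint dx\,dy\,(1-h(z))_+\psi(z)\psi(y)=2K(1-\xi)^{-d}\epsilon,$$

on changing variables from $x$ to $z$. Dividing by $2\xi$ gives $S\le d\,[1+K(1+1/d)^{d+1}]\,\epsilon$. Finally, $(1+1/d)^{d+1}\le4$. QED.

The factor $d$ is of the right order. In the location model let $X$ be uniform on the unit ball, so that $K=1$ and $E|X|^2=d/(d+2)$. Equation 4 and Jensen's inequality give $\epsilon\le re^{1/2}-1\le e^{1/(d+2)}-1$. But with independent copies $X_1,X_2$, equation 3 gives $S=1-rEe^{|X_1+X_2|^2/8}$, which tends to $1-e^{-1/4}$ as $d\to\infty$.

## 4 EVIDENCE AND WEIGHT DECAY

For a real network one rarely knows whether the distribution of $T$ has deep valleys. The function $g$, on the other hand, is known explicitly. Using it gives a test that needs no assumption about the network.

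Let $\gamma'$ be any local maximum of $\nu$, and let $g$ be twice continuously differentiable near it. Put

$$J=-\nabla^2\ln g(\gamma'),\qquad H=-\nabla^2\ln\nu(\gamma'),$$

and assume that $J$ is positive definite. Define

$$r=\frac{(2\pi)^{d/2}\,\nu(\gamma')}{\sqrt{\det J}},\qquad v=d-\operatorname{tr}(J^{-1}H),\qquad \Lambda=\ln\frac1r-\frac v2. \tag{8}$$

Thus $r$ is a rescaled height of the peak, and $v$ is determined by its curvature.

Let $\bar T=\nabla\ln g(\gamma')$. Differentiating $\ln\nu=\ln g+\ln Z$ shows that under $q$ the vector $T$ has mean $\bar T$ and covariance $J-H$. This is the missing information identity (Dempster et al. 1977). So $X=J^{-1/2}(\bar T-T)$ satisfies $E|X|^2=v$, and $v\le d$ because $H$ is positive semidefinite. Substituting $\gamma=\gamma'+J^{-1/2}u$ in (2) gives

$$\frac pq=r\,\Psi(X),\qquad \Psi(x)=\int\frac{du}{(2\pi)^{d/2}}\,\frac{g(\gamma'+J^{-1/2}u)}{g(\gamma')}\,e^{u\cdot(x-J^{-1/2}\bar T)}. \tag{9}$$

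The function $\Psi$ depends only on $g$ and $\gamma'$. For $0<\eta\le1/2$, call $g$ *$\eta$-regular* at $\gamma'$ if

$$\big|\ln\Psi(x)-|x|^2/2\big|\le\eta\quad\text{whenever}\quad|x|^2\le\rho^2\equiv2d+14+4\ln(1/\eta).$$

The location model is $\eta$-regular for every $\eta$. Theorem A.1 shows that weight-decay and noise hyperparameters are $\eta$-regular with $\eta=O\big((d+\ln n)^{3/2}/\sqrt n\big)$ when each governs at least $2n$ weights or examples. The hyperprior can be a gamma distribution, or flat with cut-offs at least twice $\gamma'$.

**Theorem 3:** *If $\gamma'$ is a local maximum of $\nu$ at which $g$ is $\eta$-regular, then for every $a$ and $T$,*

$$2\epsilon^2-2\eta\;\le\;\min\{\Lambda,2\}\;\le\;(3+d/2)\,\epsilon+\eta .$$

*In particular, along any sequence of problems with $d$ bounded and $\eta\to0$, the error $\epsilon$ tends to zero if and only if $\Lambda$ does.*

Proof: Put $D=|X|^2/2$, so that $ED=v/2$.

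For the right inequality let $y=\min\{\Lambda,2\}-\eta$, which we may assume is positive. Let $A=y+v/2$. Then $A\le2+d/2\le\rho^2/2$ and $A\le\ln(1/r)-\eta$. So wherever $D\le A$, regularity and (9) give $p/q\le e^{D-A}$. On $[0,A]$ the concave function $1-e^{D-A}$ lies above its chord. Hence

$$(1-p/q)_+\ge(1-e^{-A})(1-D/A).$$

This also holds where $D>A$, since the right side is then negative. Taking expectations and using $e^{-A}\le1/(1+A)$,

$$\epsilon\ge\frac{(1-e^{-A})\,y}{A}\ge\frac y{1+A}\ge\frac y{3+d/2}.$$

(The chord argument is a localized form of the reverse Pinsker inequality of Verdú (2014).)

The left inequality is trivial if $\Lambda\ge2$. Assume $\Lambda<2$, so that $r\ge e^{-2-d/2}$. Consider a point with $|x|=\sigma\rho$ and $\sigma\ge1$. Convexity of $\ln\Psi$ gives

$$\ln\Psi(x)\ge\ln\Psi(0)+\sigma\,[\ln\Psi(x/\sigma)-\ln\Psi(0)]\ge-\eta+\sigma(\rho^2/2-2\eta)\ge0.$$

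Since $\rho^2/2-2\eta\ge2$, the function $\sigma^2e^{-\sigma(\rho^2/2-2\eta)}$ decreases for $\sigma\ge1$. Using also $\rho^2/2\le e^{\rho^2/4}$, we get

$$\frac{|x|^2/2}{\Psi(x)}\le\frac{\rho^2}2\,e^{3\eta-\rho^2/2}\le e^{3/2-\rho^2/4}=\eta\,e^{-2-d/2}\le\eta r.$$

So $D-\ln\Psi(X)\le\eta\,p/q$ where $|X|\ge\rho$, while $D-\ln\Psi(X)\le\eta$ elsewhere. It follows that

$$E\ln(q/p)=\Lambda+E[D-\ln\Psi(X)]\le\Lambda+2\eta .$$

Pinsker's inequality, $2\epsilon^2\le E\ln(q/p)$ (Tsybakov 2009, chapter 2), completes the proof. QED.

For a fixed number of large weight groups, then, evidence works in total variation exactly when $r\approx e^{-v/2}$. Once the evidence is known as a function of $\gamma$, the test needs only its integral and its value and second derivatives at $\gamma'$. The posterior over weights may be multimodal or singular, and the model may be misspecified.

If $\nu$ happens to be gaussian, then $\Lambda=\frac12\sum_i(\kappa_i-1-\ln\kappa_i)$, where the $\kappa_i$ are the eigenvalues of $J^{-1}H$. The test then requires $H\approx J$, which says that the peak is nearly as sharp as any data could make it. In general curvature alone does not decide the question. The two-point example of section 2 has $H=0$ and $r=e^{-1/2}$, and the test correctly returns $\Lambda=0$.

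Both powers of $\epsilon$ in theorem 3 are best possible, and so is the leading coefficient $d/2$. In the location model, a gaussian $X$ of small variance $\sigma^2$ has $\epsilon$ of order $\sigma^2$ and $\Lambda$ of order $\sigma^4$. For the other extreme, let $X=0$ with probability $\xi$, and otherwise let $X$ be uniform on the sphere of radius $\sqrt d$. Then

$$\epsilon=\xi(1-r),\qquad \Lambda=\xi d/2+\ln\big(1-\xi+\xi e^{-d/2}\big).$$

As $\xi\to0$, the ratio $\Lambda/\epsilon$ tends to $(d/2)/(1-e^{-d/2})-1$.

For an important class of networks, the height of the peak can be bounded without computing the evidence. Let $y\in\mathbf R^m$ be the training targets and $f_w\in\mathbf R^m$ the network's outputs on the training inputs. Call the network *homogeneous of degree $\ell>0$* if $f_{\sigma w}=\sigma^\ell f_w$ for all $\sigma>0$. A ReLU network with $\ell$ layers of weights and no biases has this property. The next theorem uses the fixed noise level and cut-off hyperprior that Wolpert (1993, section 2) used to compare the modes of $p$ and $q$.

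**Theorem 4:** *Let the network be homogeneous of degree $\ell$, with likelihood proportional to $e^{-\beta|y-f_w|^2}$ for fixed $\beta$, and prior proportional to $e^{-\alpha|w|^2}$ on $\mathbf R^N$. Let $\alpha$ be uniform on $(0,M]$, and suppose that $\nu$ has its global maximum at $\alpha'\le M/2$. Put $B=1+\ell^2\beta|y|^2$. If $N\ge150B$, then*

$$\epsilon\ge1-30\sqrt{\frac BN\ln\frac NB}.$$

Proof: Write $z=\alpha/\alpha'$. We first bound the height of the peak. A prior draw at $\alpha$ is $z^{-1/2}$ times a prior draw at $\alpha'$. So with $\sigma=z^{-\ell/2}$ and $0<z\le2$,

$$\frac{\nu(z\alpha')}{\nu(\alpha')}=E\exp\big[2\beta(\sigma-1)\,f_w\cdot(y-f_w)-\beta(\sigma-1)^2|f_w|^2\big].$$

The derivative in $\sigma$ vanishes at $\sigma=1$. We may differentiate under the integral, because $\partial_\sigma e^{-\beta|y-\sigma f|^2}$ is bounded uniformly in $f$ for $\sigma$ near $1$. Thus $E[f_w\cdot(y-f_w)]=0$, and Cauchy-Schwarz then gives $E|f_w|^2\le|y|^2$.

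By Jensen's inequality the ratio is at least $\exp[-\beta|y|^2(1-\sigma)^2]$. For $z\ge1$ we have $0\le1-\sigma\le\ell(z-1)/2$. So the ratio is at least $e^{-1/4}$ for $1\le z\le1+B^{-1/2}$. Since $\nu$ integrates to one,

$$\alpha'\nu(\alpha')\le e^{1/4}\sqrt B. \tag{10}$$

Next we find a thin shell that carries most of $q$. Put

$$n=N/2,\qquad V=\alpha'|w|^2/n,\qquad \omega^2=(3/N)\ln(N/B).$$

The hypothesis on $N$ gives $\omega\le1/3$ and $n\omega^2\ge7$. Let $\mathcal S$ be the shell $|V-1|<\omega$. Since $\alpha'$ is the global maximum,

$$E\big[z^ne^{-(z-1)nV}\big]=\nu(z\alpha')/\nu(\alpha')\le1\qquad(0<z\le2).$$

Markov's inequality, with $z=1/(1+\omega)$ and $z=1/(1-\omega)$, gives

$$1-q(\mathcal S)\le e^{-n[\omega-\ln(1+\omega)]}+e^{-n[-\omega-\ln(1-\omega)]}\le2e^{-n\omega^2/3}=2\sqrt{B/N}.$$

Finally we bound $p(\mathcal S)$. Under the joint posterior and given $w$, the variable $z$ is distributed as $G/(nV)$ conditioned on $z\le M/\alpha'$. Here $G$ is a gamma variable of shape $n+1$ and unit scale. By Chebyshev's inequality, $|G/n-1|>\omega$ has probability at most $(n+2)/(n\omega)^2\le1/2$.

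If $w\in\mathcal S$ and $|G/n-1|\le\omega$, then $|z-1|\le2\omega/(1-\omega)\le3\omega\le1$. This event lies below the cut-off, so the conditioning can only raise its probability. Therefore

$$\tfrac12\,p(\mathcal S)\le P\big(|z-1|\le3\omega\mid L\big)\le6\omega\,\alpha'\nu(\alpha').$$

By (10), $p(\mathcal S)\le27\sqrt{(B/N)\ln(N/B)}$. Now use $\epsilon\ge q(\mathcal S)-p(\mathcal S)$. QED.

For bounded targets and fixed $\beta$, we have $B=O(\ell^2m)$. So when $N\gg\ell^2m$, the two posteriors put almost all of their mass on disjoint sets. This holds for every data set satisfying the hypothesis on $\alpha'$, however sharply peaked its evidence is. Wolpert showed that the two modes differ, and MacKay (1999) replied that a mode can be unrepresentative of the mass. Theorem 4 shows that in this regime the masses differ as well.

The rescaling in the proof is the non-centered parameterization used in sampling (Papaspiliopoulos et al. 2007). The tight coupling between a scale parameter and many gaussian coordinates is also known to slow Gibbs samplers for linear models (Agapiou et al. 2014).

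## 5 CONCLUDING REMARKS

For posteriors of the form (1), evidence works if and only if the dependence of $p_\gamma$ on $\gamma$ is close to a reweighting of phases that averages out. When $d$ is small and the distribution of $T$ has no deep valleys, this reduces to an averaged form of Wolpert's condition (ii). For weight decay on large groups, the number $\Lambda$ decides the question whatever the network.

The results have three limits. They use the exponential form (1) and an interior $\gamma'$. Theorem 3 does not cover models with a separate hyperparameter for each weight, although theorem 1 does. Finally, all the results concern the whole posterior over weights. A small $\epsilon$ guarantees accurate posterior averages of bounded functions, but a large $\epsilon$ does not imply that a given prediction is poor. Theorem 4 is therefore compatible with MacKay's arguments about predictive accuracy.

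## Appendix

We first verify the hypothesis of theorem 3. Under a flat hyperprior, a group of $N_j$ weights contributes a factor $\gamma_j^{N_j/2}$ to $g$, and the noise contributes $\beta^{m/2}$. A gamma hyperprior shifts the exponent and adds an exponential factor.

**Theorem A.1:** *Let $g\propto\prod_j\gamma_j^{n_j}e^{-l_j\gamma_j}$ on the box $0<\gamma_j\le M_j$, and let $g=0$ elsewhere, where $2\gamma_j'\le M_j\le\infty$. Let $n=\min_jn_j\ge1$. There is an absolute constant $C$ such that $g$ is $\eta$-regular at $\gamma'$ with $\eta=C(d+\ln n)^{3/2}/\sqrt n$, whenever this number is at most $1/2$.*

Proof: The matrix $J$ is diagonal with entries $n_j/\gamma_j'^2$, and $\Psi(x)=\prod_j\Psi_j(x_j)$. Put $z=\gamma_j/\gamma_j'$ and $\xi=x_j/\sqrt{n_j}$. For $|\xi|\le1/4$, equation 9 gives

$$\begin{aligned}\Psi_j(x_j)&=\sqrt{\frac{n_j}{2\pi}}\int_0^{M_j/\gamma_j'}dz\,z^{n_j}e^{-n_j(1-\xi)(z-1)}\\&=\sqrt{\frac{n_j}{2\pi}}\;\frac{\Gamma(n_j+1)\,e^{n_j(1-\xi)}}{[n_j(1-\xi)]^{n_j+1}}\;\Pr\big[G\le n_j(1-\xi)M_j/\gamma_j'\big],\end{aligned}$$

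where $G$ is a gamma variable of shape $n_j+1$ and unit scale. The threshold is at least $3n_j/2$, so the probability is $1-O(1/n_j)$ by Chebyshev's inequality. For $n_j$ above an absolute constant, Stirling's formula gives

$$\ln\Psi_j(x_j)=-n_j\xi-(n_j+1)\ln(1-\xi)+O(1/n_j)=\frac{x_j^2}2+O\Big(\frac{1+|x_j|^3}{\sqrt{n_j}}\Big),$$

with absolute implied constants.

Take $C\ge8$. Then $\eta\ge n^{-1/2}$, so $\rho^2\le16(d+\ln n)$. The assumption $\eta\le1/2$ gives $n\ge4C^2$ and $\rho/\sqrt n\le2/C\le1/4$. For large $C$ the expansion therefore applies whenever $|x|\le\rho$. Summed over $j$, its errors total

$$O\big((d+\rho^3)/\sqrt n\big)=O\big((d+\ln n)^{3/2}/\sqrt n\big),$$

with a constant that does not depend on $C$. Choose $C$ to exceed that constant. QED.

Wolpert showed that $P(w,\gamma\mid L)$ must peak near $\gamma'$ for those $w$ with appreciable posterior, assuming either (i) and (ii) together with evidence working, or (iii) with $k=1$. He suggested that such matching of peaks is necessary in general. The next result proves this for all but a set of $w$ of small posterior probability, without (ii) or (iii). Let $e_i$ denote the $i$th coordinate vector.

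**Theorem A.2:** *Suppose that, for each $i$, $g$ is continuous on the segment joining the points $\gamma'\pm\delta_ie_i$, and that $\nu(\gamma'\pm\delta_ie_i)\le\lambda\nu(\gamma')$. Call $w$ matched if, for every $i$, the restriction of $P(w,\cdot\mid L)$ to that segment has an interior maximum. Then the unmatched $w$ have probability at most $2d\lambda$ under $q$, and at most $\epsilon+2d\lambda$ under $p$.*

Proof: If $w$ is unmatched, the maximum on some segment is attained at an endpoint $\gamma$. For that endpoint,

$$P(w,\gamma\mid L)\,/\,P(w,\gamma'\mid L)\ge1.$$

For each of the $2d$ endpoints, this ratio has mean $\nu(\gamma)/\nu(\gamma')\le\lambda$ under $q$. Markov's inequality and a union bound give the first claim. The second follows from the definition of $\epsilon$. QED.

The first bound does not involve $\epsilon$. When the evidence is peaked, a weight vector drawn from $q$ will usually pass the matching test whether or not the approximation is accurate. Passing that test is therefore no substitute for the criterion of theorem 3.

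## References

Agapiou, S., Bardsley, J.M., Papaspiliopoulos, O., Stuart, A.M. (2014). Analysis of the Gibbs sampler for hierarchical inverse problems. *SIAM/ASA J. Uncertainty Quantification*, **2**, 511.

Dempster, A.P., Laird, N.M., Rubin, D.B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Royal Statistical Society B*, **39**, 1.

Gull, S.F. (1989). Developments in maximum entropy data analysis. In *Maximum Entropy and Bayesian Methods*, J. Skilling (Ed.). Kluwer.

Kittaneh, F., Manasrah, Y. (2010). Improved Young and Heinz inequalities for matrices. *J. Mathematical Analysis and Applications*, **361**, 262.

MacKay, D.J.C. (1992). Bayesian interpolation; A practical Bayesian framework for backpropagation networks. *Neural Computation*, **4**, 415 and 448.

MacKay, D.J.C. (1999). Comparison of approximate methods for handling hyperparameters. *Neural Computation*, **11**, 1035.

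Papaspiliopoulos, O., Roberts, G.O., Sköld, M. (2007). A general framework for the parametrization of hierarchical models. *Statistical Science*, **22**, 59.

Petrone, S., Rousseau, J., Scricciolo, C. (2014). Bayes and empirical Bayes: do they merge? *Biometrika*, **101**, 285.

Rizzelli, S., Rousseau, J., Petrone, S. (2024). Empirical Bayes in Bayesian learning: understanding a common practice. arXiv:2402.19036, revised 2026.

Rousseau, J., Szabó, B. (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Annals of Statistics*, **45**, 833.

Scott, J.G., Berger, J.O. (2010). Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem. *Annals of Statistics*, **38**, 2587.

Shaked, M. (1980). On mixtures from exponential families. *J. Royal Statistical Society B*, **42**, 192.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

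Verdú, S. (2014). Total variation distance and the distribution of relative information. In *Proc. Information Theory and Applications Workshop*.

Wolpert, D.H. (1993). On the use of evidence in neural networks. In *Advances in Neural Information Processing Systems 5*, 539.

Wolpert, D.H., Strauss, C.E.M. (1996). What Bayes has to say about the evidence procedure. In *Maximum Entropy and Bayesian Methods*, G. Heidbreder (Ed.). Kluwer.
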